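\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\pE}{\operatorname{\tilde{\mathbb E}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Polynomial-time tensor decompositions without entropy constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
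Ma, Shi, and Steurer proved that a polynomial system with nearly orthonormal solutions can be solved in polynomial time, provided a low-degree sum-of-squares proof certifies that it has essentially no other solutions. We give a short, elementary proof of this theorem. We also derive their guarantees for orthogonal $3$-tensors, random overcomplete $3$-tensors, and tensors with general components.

The proof uses a rounding procedure that works for every solution of the plain sum-of-squares relaxation. Its analysis consists of Cauchy--Schwarz and one scalar fourth-moment estimate. It needs no entropy constraint, no bound on tensor unfoldings, and no matrix concentration inequality.
\end{abstract}

\section{Introduction}

In tensor decomposition we are given a tensor $T=\sum_{i=1}^n a_i^{\otimes k}+E$ and want to approximate the unit vectors $a_1,\dots,a_n\in\R^d$. The difficult cases are those where $n$ exceeds $d$, or where the error $E$ is as large as a constant in spectral norm. Barak, Kelner, and Steurer \cite{BKS15} and Ge and Ma \cite{GM15} solved several such cases in quasi-polynomial time with the sum-of-squares method.

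Ma, Shi, and Steurer \cite{MSS16} reduced these running times to polynomial. Their main theorem (Theorem~\ref{thm:main} below) turns a sum-of-squares proof of uniqueness into an algorithm. To prove it, they add to the relaxation a spectral constraint that plays the role of maximum entropy. They deduce bounds on rectangular unfoldings of the moment tensors, using matrix-valued sum-of-squares proofs. They then control a random contraction by concentration of Gaussian matrix series, and finish with the Davis--Kahan theorem. Components that are far from orthogonal require a second, longer rounding analysis.

Later spectral algorithms \cite{SS17,HSS19,DdL22} are faster in particular settings, but they keep the random contraction and its analysis by matrix concentration. The recent decomposition algorithm of \cite{JMX26} uses the older quasi-polynomial rounding. Rounding for the best separable state problem was simplified in \cite{AHR26,JWX26}, with relaxations whose degree grows with the dimension. We know of no earlier proof of Theorem~\ref{thm:main} that avoids the steps listed above.

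We replace these steps, and the second rounding analysis, by a single statement whose proof takes about a page (Theorem~\ref{thm:round}). The proof of the main theorem is contained in Sections~\ref{sec:prelim}--\ref{sec:main}. It assumes only that semidefinite programs can be solved efficiently.

\subsection{Results for tensor decomposition}

The three theorems in this subsection are Theorems 1.1, 1.2, and 1.6 of \cite{MSS16}. All algorithms are randomized and succeed with probability at least $0.99$. We write $\dist_H$ for Hausdorff distance, and $\|E\|_{I,J}$ for the spectral norm of $E$ unfolded with row modes $I$ and column modes $J$.

\paragraph{Orthogonal vectors.} Here the error may have constant spectral norm, and the algorithm is not told its size.

\begin{theorem}\label{thm:orth}
There is a polynomial-time algorithm $\mathsf A$ such that, for every symmetric $T\in(\R^d)^{\otimes3}$ and all orthonormal $a_1,\dots,a_n\in\R^d$,
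\[
\dist_H\bigl(\mathsf A(T),\{a_1,\dots,a_n\}\bigr)^2\le O(1)\cdot\Bigl\|T-\sum\nolimits_i a_i^{\otimes3}\Bigr\|_{\{1\},\{2,3\}}.
\]
\end{theorem}

\paragraph{Random vectors.} For random components the rank may be almost $d^{1.5}$. The bound on $n$ below is an explicit form of the standing assumption $n\le d^{1.5}/(\log d)^{O(1)}$ of \cite[Section 7]{MSS16}.

\begin{theorem}\label{thm:random}
There is a polynomial-time algorithm $\mathsf A$ with the following property. Let $a_1,\dots,a_n$ be independent uniform unit vectors in $\R^d$, where $n\le d^{1.5}/\log^4d$. With probability $1-d^{-\omega(1)}$, every symmetric $T\in(\R^d)^{\otimes3}$ satisfies
\[
\dist_H\bigl(\mathsf A(T),\{a_1,\dots,a_n\}\bigr)^2\le O\Bigl(\bigl(n/d^{1.5}\bigr)^{1/4}+\Bigl\|T-\sum\nolimits_i a_i^{\otimes3}\Bigr\|_{\{1\},\{2,3\}}\Bigr).
\]
\end{theorem}

\paragraph{General unit vectors.} For a tensor of order $2K$ with arbitrary components, \cite[Section 9]{MSS16} uses $d^{O(K^3)}$ rounding trials. Our argument needs only $d^{O(K)}$.

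\begin{theorem}\label{thm:general}
Let $a_1,\dots,a_n\in\R^d$ be unit vectors with $\|\sum_i a_ia_i\T\|\le\sigma$. Let $\e\in(0,1)$ and $K\ge2+\e^{-1}\ln(4\sigma)$. Given $\e$ and a symmetric tensor $T$ with $\|T-\sum_i a_i^{\otimes2K}\|_{\{1,\dots,K\},\{K+1,\dots,2K\}}\le1/3$, one can find in time $d^{O(K)}$ a set $L$ of unit vectors such that
\[
\dist_H\bigl(\{x^{\otimes2}:x\in L\},\{a_1^{\otimes2},\dots,a_n^{\otimes2}\}\bigr)^2\le O(\e).
\]
\end{theorem}

\subsection{Polynomial systems with certifiably unique solutions}

We now state the main theorem, which is \cite[Theorem 5.2]{MSS16}. The symbol $\vdash_\ell$ denotes a sum-of-squares proof of degree $\ell$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\e\le10^{-6}$. Let $\cA$ be a system of polynomial inequalities in $u\in\R^d$, and let $P\colon\R^d\to\R^{d'}$ be a polynomial map of degree at most $\ell$. Suppose that $\cA$ has solutions $a_1,\dots,a_n$ whose images $b_i=P(a_i)$ satisfy $\|b_i\|\ge1-\e$ and $\|\sum_ib_ib_i\T\|\le1+\e$, and that
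\begin{equation}\label{eq:cert}
\cA\vdash_\ell\ \sum\nolimits_i\ip{b_i,P(u)}^4\ge(1-\e)\|P(u)\|^4.
\end{equation}
Given $\cA$, $P$, and $\ell$, one can find in time $(d+n+|\cA|)^{O(\ell)}\poly(d')$ unit vectors $b_1',\dots,b_n'$ such that, after reordering, $\|b_i^{\otimes2}-(b_i')^{\otimes2}\|^2\le O(\e)$ for all $i$.
\end{theorem}

The results of \cite{MSS16} on separated components, smoothed $4$-tensors, and dictionary learning use Theorem~\ref{thm:main} or Theorem~\ref{thm:general} as a black box. We do not repeat those reductions. The exponents in our running times are large constants, which we have not tried to optimize.

\section{Techniques}

This section gives intuition and sources. The proofs do not depend on it.

\paragraph{A chain of samples in place of high moments.}
Let $D$ be a distribution over unit vectors. The rounding of \cite{BKS15} isolates one component by reweighing $D$ with about $\log d$ factors $\ip{g,v}^2$, where $g$ is Gaussian. All the factors are applied to the same sample $v$, so moments of logarithmic degree are needed.

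We apply each factor to a different sample, and tie consecutive samples together. Suppose that $\Sigma=\E_D vv\T$ is invertible. The kernel $\ip{v,\Sigma^{-1/2}v'}^2$ has mean $1$ over $v'\sim D$, so it defines a reversible Markov chain. If $D$ is supported on an orthonormal basis, with any weights, then the chain never moves and we recover the usual reweighing. On the other hand, the second moment of the reweighed chain can be updated one step at a time from the sixth moments of $D$.

If $D$ is only close to an orthonormal basis, the chain does move. However, there is a basis vector $a$ such that staying near $a$ costs only a factor close to $1$ per step. With constant probability, a Gaussian factor is as useful as a weight that favors $a$ by a fixed ratio. After $O(\log d)$ such steps the paths near $a$ dominate, and the probability of this is $d^{-O(1)}$.

\paragraph{Why no entropy constraint is needed.}
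The rounding theorems of \cite{MSS16} require a high moment of $\ip{a,v}$ to be comparable to $\|\Sigma\|$. Their entropy constraint serves to make $\|\Sigma\|$ small. Because of the factor $\Sigma^{-1/2}$, we only need the moment to be comparable to $a\T\Sigma a$. By averaging, some component always has this property.

\paragraph{Borrowed ideas.}
The kernel is that of the pretty good measurement from quantum information \cite{HW94}. Our lower bound on the weight near $a$ is modeled on the near-optimality argument of Barnum and Knill \cite{BK02}. Proposition~\ref{prop:gauss} is a standard use of the fourth moment method \cite{Ber97,HLNZ08}. Excluding known components by new constraints comes from \cite{BKS15,GM15}, and refining a candidate by a second relaxation comes from \cite[Section 4.2]{MSS16}. The certificate in Section~\ref{sec:three} is a condensed version of the one in \cite{GM15}.

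\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix. Eigenvectors have unit length. We assume $d\ge2$.

\subsection{Sum-of-squares proofs and pseudo-distributions}

For $\cA=\{f_1\ge0,\dots,f_N\ge0\}$, we write $\cA\vdash_r f\ge0$ if $f=\sum_{I\subseteq[N]}h_I\prod_{i\in I}f_i$, where each $h_I$ is a sum of squares and each term has degree at most $r$. An equation counts as two inequalities. Proofs can be added and multiplied, and degrees add under multiplication.

A \emph{degree-$r$ pseudo-distribution $D$ satisfying $\cA$} is given by a linear functional $\pE=\pE_D$ on polynomials of degree at most $r$, such that $\pE1=1$ and $\pE f\ge0$ whenever $\cA\vdash_rf\ge0$. Evaluation at a solution of $\cA$ is an example. In $d$ variables, finding such a functional, or deciding that none exists, is a semidefinite program of size $(d+|\cA|)^{O(r)}$ \cite{Par00,Las01}. Like \cite{MSS16}, we ignore numerical precision in the analysis.

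We usually omit degrees. All proofs have degree $O(\ell)$ in Sections~\ref{sec:accuracy} and~\ref{sec:main}, degree $O(1)$ in Section~\ref{sec:three}, and degree $O(K)$ in Section~\ref{sec:general}. The algorithms use pseudo-distributions of these degrees, with a sufficiently large absolute constant.

\subsection{Three elementary facts}

Let $\Delta(x,y)=1-\ip{x,y}^2$. For unit vectors this equals $\frac12\|x^{\otimes2}-y^{\otimes2}\|^2$, so the parallelogram law gives
\begin{equation}\label{eq:tri}
\Delta(x,z)\le2\Delta(x,y)+2\Delta(y,z).
\end{equation}
This is a degree-$4$ sum-of-squares proof when one of the three vectors is a variable constrained to the unit sphere.

Next, let $X\succeq0$ be nonzero with top eigenvector $x$, and let $a$ be a unit vector. Then
\begin{equation}\label{eq:top}
a\T Xa\ge(1-\eta)\tr X\quad\Longrightarrow\quad\Delta(a,x)\le2\eta.
\end{equation}
Indeed, if $\tr X=1$, then all eigenvalues but the first are at most $\eta$, so $1-\eta\le a\T Xa\le\ip{a,x}^2+\eta$.

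Finally, a nonnegative sequence $c_0,c_1,\dots$ is \emph{log-convex} if $c_j^2\le c_{j-1}c_{j+1}$ at every interior index $j$. If one interior term is positive, then all terms are positive and the ratios $c_{j+1}/c_j$ are nondecreasing.

\section{Rounding pseudo-distributions}\label{sec:round}

\subsection{Rounding by iterated reweighing}

Fix an integer $k\ge1$ and a number $\delta\in(0,1)$. The main theorem uses only $k=1$. Let $D$ be a pseudo-distribution over $v\in\R^d$, of degree at least $2k+4$, that satisfies $\|v\|^2=1$. Define
\[
\Sigma=\pE vv\T+\frac{10^{-4}}{d}\,\Id,\qquad [X,Y]=\tr\bigl(\Sigma^{-1/2}X\Sigma^{-1/2}Y\bigr).
\]
The bracket is an inner product on symmetric matrices. It is nonnegative on pairs of positive semidefinite matrices, and $[\Sigma,X]=\tr X$. If $X\succeq0$, then the polynomial $[X,vv\T]$ is a sum of squares.

\begin{algorithm}[Rounding]\label{alg:round}\leavevmode

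\noindent\textbf{Parameters:} $k,\delta$. \quad\textbf{Given:} $D$. \quad\textbf{Find:} a unit vector $x$.
\begin{enumerate}
\item Let $m=\lceil\ln(10001\,d)/(\delta k)\rceil$ and $X_0=\Sigma$.
\item For $s=1,\dots,m$, draw independent $g_{s,1},\dots,g_{s,k}\sim\mathcal N(0,\Id)$ and set
\[
X_s=\pE\ \ip{g_{s,1},v}^2\cdots\ip{g_{s,k},v}^2\cdot[X_{s-1},vv\T]\cdot vv\T.
\]
\item Output a top eigenvector $x$ of $X_m$.
\end{enumerate}
\end{algorithm}

Call a unit vector $a$ \emph{heavy} if $\pE\ip{a,v}^{2k+4}\ge e^{-\delta k}\,a\T\Sigma a$.

\begin{theorem}\label{thm:round}
If $a$ is heavy, then the output of Algorithm~\ref{alg:round} satisfies $\Delta(a,x)\le40\delta$ with probability at least $500^{-km}\ge2^{-O(k)}(2d)^{-O(1/\delta)}$.
\end{theorem}

We compare the algorithm with an ideal run, in which every matrix $gg\T$ is replaced by $B=0.9\,\Id+0.1\,aa\T$. Put $q=v\T Bv$. The ideal run produces the matrices $Y_s=\Phi^s(\Sigma)$, where
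\[
\Phi(X)=\pE\ q^k\cdot[X,vv\T]\cdot vv\T.
\]
Two propositions say that the ideal run succeeds, and that a Gaussian can stand in for $B$.

\begin{proposition}\label{prop:ideal}
If $a$ is heavy, then $a\T Y_ma>(1-20\delta)\tr Y_m$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
If $Q$ is symmetric and $\tr(QB)>0$, then $\Pr\{g\T Qg>0\}\ge1/500$ for $g\sim\mathcal N(0,\Id)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The number $a\T X_ma-(1-20\delta)\tr X_m$ is a multilinear function of the $km$ matrices $g_{s,j}g_{s,j}\T$. By Proposition~\ref{prop:ideal}, this function is positive when all its arguments equal $B$. Replace the arguments by the Gaussian ones, one at a time. By Proposition~\ref{prop:gauss}, each replacement keeps the value positive with conditional probability at least $1/500$. By induction $X_m\succeq0$, so \eqref{eq:top} applies whenever the final value is positive.
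\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
The polynomial $q$ is a sum of squares, so $X\succeq0$ implies $\Phi(X)\succeq0$. Moreover,
\[
[Y,\Phi(X)]=\pE\ q^k\,[X,vv\T]\,[Y,vv\T],
\]
so $\Phi$ is self-adjoint for the bracket and has nonnegative eigenvalues $\lambda_i$. Every sequence $[X,\Phi^s(X)]$ therefore has the form $\sum_iw_i\lambda_i^s$ with $w_i\ge0$, and is log-convex by Cauchy--Schwarz.

\emph{The trace decays slowly.} Let $A=\Sigma^{1/2}aa\T\Sigma^{1/2}$, so that $0\preceq A\preceq\Sigma$ and $[A,X]=a\T Xa$. Put $\alpha_s=[A,\Phi^s(A)]$ and $p=a\T\Sigma a$. Since $B\succeq aa\T$ and $a$ is heavy,
\[
\alpha_0\le[A,\Sigma]=p,\qquad\alpha_1=\pE q^k\ip{a,v}^4\ge\pE\ip{a,v}^{2k+4}\ge e^{-\delta k}p.
\]
Let $\tau_s=\tr Y_s=[\Sigma,\Phi^s(\Sigma)]$. Our choice of $m$ gives $p/\tau_0\ge1/(10001\,d)\ge e^{-\delta km}$. From $\Sigma\succeq A\succeq0$ and the log-convexity of $(\alpha_s)$ we get
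\[
\tau_m\ge\alpha_m\ge\alpha_1(\alpha_1/\alpha_0)^{m-1}\ge e^{-\delta km}p\ge e^{-2\delta km}\tau_0.
\]
Since $(\tau_s)$ is log-convex too, it follows that $\tau_m/\tau_{m-1}\ge e^{-2\delta k}$.

\emph{Slow decay forces alignment with $a$.} Put $\mu_j=\pE q^j\,[Y_{m-1},vv\T]$ for $0\le j\le k+1$. This sequence is log-convex, because $\pE q^{j-1}(q-\lambda)^2[Y_{m-1},vv\T]\ge0$ for $1\le j\le k$ and all real $\lambda$. Using $\|v\|^2=1$, we have
\[
\mu_0\le[Y_{m-1},\Sigma]=\tau_{m-1},\qquad\mu_k=\tr Y_m=\tau_m,\qquad\mu_{k+1}=\tr(BY_m).
\]
Therefore
\[
0.9+0.1\,\frac{a\T Y_ma}{\tr Y_m}=\frac{\mu_{k+1}}{\mu_k}\ge\Bigl(\frac{\mu_k}{\mu_0}\Bigr)^{1/k}\ge e^{-2\delta}>1-2\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Scale $Q$ so that its eigenvalues satisfy $\sum_i\lambda_i^2=1$. The hypothesis gives $\tr Q>-a\T Qa/9\ge-1/9$. So it is enough that $Z=g\T Qg-\tr Q$ be at least $1/9$.

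In an eigenbasis of $Q$ we have $Z=\sum_i\lambda_i(g_i^2-1)$. Hence $\E Z=0$, $\E Z^2=2$, and $\E Z^4=12+48\sum_i\lambda_i^4\le60$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}>0.36$. By Cauchy--Schwarz,
\[
0.18<\tfrac12\E|Z|=\E\max(Z,0)\le\tfrac19+\sqrt{2\Pr\{Z\ge1/9\}}.
\]
Thus $\Pr\{Z\ge1/9\}\ge1/500$.
\end{proof}

The next lemma supplies heavy vectors, and lets us avoid those that we have already found.

\begin{lemma}\label{lem:heavy}
Let $b_1,\dots,b_n$ be unit vectors with $\|\sum_ib_ib_i\T\|\le\sigma$.
\begin{enumerate}
\item[(i)] If $\pE\sum_i\ip{b_i,v}^{2k+4}\ge1.0001\,\sigma e^{-\delta k}$, then some $b_i$ is heavy.
\item[(ii)] If $D$ satisfies $\Delta(b_i,v)\ge\delta$, then $b_i$ is not heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by averaging, since $\sum_ib_i\T\Sigma b_i\le\sigma\tr\Sigma=1.0001\,\sigma$. In part (ii), the square $t=\ip{b_i,v}^2$ obeys $t\le1-\delta$, so $\pE t^{k+2}\le(1-\delta)^{k+1}\pE t<e^{-\delta k}\,b_i\T\Sigma b_i$.
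\end{proof}

\subsection{Refining a candidate}\label{sec:accuracy}

Let $\cA$ be a polynomial system, and let $v$ be a vector of polynomials in its variables. Let $b_1,\dots,b_n$ be unit vectors, each equal to the value of $v$ at some solution of $\cA$. We call this setup \emph{$\e$-normalized} if $0\le\e\le10^{-5}$ and
\[
\Bigl\|\sum\nolimits_ib_ib_i\T\Bigr\|\le1+\e,\qquad\cA\vdash\Bigl\{\|v\|^2=1,\ \sum\nolimits_i\ip{b_i,v}^4\ge1-\e\Bigr\}.
\]
Write $t_i=\ip{b_i,v}^2$. The spectral bound gives $\cA\vdash\sum_it_i\le1+\e$. It also gives $\Delta(b_i,b_j)\ge1-\e$ for $i\ne j$.

\begin{lemma}\label{lem:refine}
In an $\e$-normalized setup, let $x$ be a unit vector and let $j$ minimize $\Delta(x,b_j)$. If $D$ satisfies $\cA\cup\{\Delta(x,v)\le0.01\}$, then $\pE t_j\ge1-19\e$. In particular, a top eigenvector $y$ of $\pE vv\T$ has $\Delta(y,b_j)\le38\e$.
\end{lemma}

\begin{proof}
For $i\ne j$, two applications of \eqref{eq:tri} give the sum-of-squares proof
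\[
1-\e\le\Delta(b_i,b_j)\le4\Delta(b_i,x)\le8\Delta(b_i,v)+0.08.
\]
Hence $t_i\le0.9$, and so $1-\e\le\sum_it_i^2\le t_j+0.9\,(1+\e-t_j)$. This rearranges to $t_j\ge1-19\e$. The last claim is \eqref{eq:top}.
\end{proof}

\section{Decomposition with sum-of-squares}\label{sec:main}

In this section we prove the main theorem. For a list $L$ of unit vectors, let
\[
\cA_L=\cA\cup\{\Delta(y,v)\ge1/4:y\in L\}.
\]

\begin{algorithm}[General decomposition]\label{alg:main}\leavevmode

\noindent\textbf{Given:} a system $\cA$ and a polynomial map $v$. \quad\textbf{Find:} a list $L$ of unit vectors.

\noindent Start with $L$ empty. While some pseudo-distribution $D$ satisfies $\cA_L$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:round} on the moments of $v$ under $D$, with $k=1$ and $\delta=1/4000$. Call the output $x$.
\item If some pseudo-distribution $D'$ satisfies $\cA_L\cup\{\Delta(x,v)\le0.01\}$, add a top eigenvector of $\pE_{D'}vv\T$ to $L$.
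\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Normalization.} Introduce a scalar variable $z$, put $v=zP(u)$, and add the constraints $\|v\|^2=1$ and $z^2\le2$. At the solution $(a_i,1/\|b_i\|)$, the map $v$ takes the value $b_i/\|b_i\|$. Multiply \eqref{eq:cert} by $z^4$ and use $(1-\e)^2\le\|b_i\|^2\le1+\e$. This shows that the vectors $b_i/\|b_i\|$ form a $4\e$-normalized setup. Rescaling changes $b_i^{\otimes2}$ by at most $2\e$. So we may assume that the setup is $\e$-normalized, and we run Algorithm~\ref{alg:main} on it.

\emph{Every listed vector is correct and new.} We claim that the members $y$ of $L$ can be matched to distinct vectors $b_j$ with $\Delta(y,b_j)\le38\e$. Call these $b_j$ \emph{found}. As long as the claim holds, \eqref{eq:tri} has two consequences.
\begin{enumerate}
\item[(a)] If $b_i$ is not found, then $\Delta(y,b_i)\ge(1-\e)/2-38\e\ge1/4$ for all $y\in L$. So the solution with $v=b_i$ satisfies $\cA_L$.
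\item[(b)] If $b_j$ is found, then $\cA_L\vdash\Delta(b_j,v)\ge1/8-38\e\ge0.1$.
\end{enumerate}
Suppose that step 2 adds a vector $y$. Lemma~\ref{lem:refine} gives an index $j$ with $\Delta(y,b_j)\le38\e$ and $\pE_{D'}t_j>0.9$. By (b), this $b_j$ had not been found, so the claim persists.

\emph{Progress.} By (a), the loop continues as long as some vector is not found. Consider any iteration. Since $t_i(1-t_i)^2$ is a square,
\[
\pE_D\sum\nolimits_it_i^3\ge\pE_D\sum\nolimits_i(2t_i^2-t_i)\ge1-3\e\ge1.0001\,(1+\e)\,e^{-\delta}.
\]
By Lemma~\ref{lem:heavy} and (b), some $b_i$ is heavy and not found. In particular, no iteration starts after all vectors are found. By Theorem~\ref{thm:round}, we have $\Delta(x,b_i)\le0.01$ with probability at least $(2d')^{-O(1)}$. In that event step 2 is feasible by (a), and $L$ grows.

The algorithm therefore stops with all $n$ vectors found, after at most $n\cdot\poly(d')$ iterations in expectation. Each iteration takes time $(d+n+|\cA|)^{O(\ell)}\poly(d')$. Markov's inequality completes the proof.
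\end{proof}

\section{Decomposition of orthogonal and random 3-tensors}\label{sec:three}

Theorems~\ref{thm:orth} and~\ref{thm:random} follow from one deterministic statement. Let $T=\sum_ia_i^{\otimes3}+E$ be symmetric, with unit vectors $a_i$. Put $A_i=a_ia_i\T$ and
\[
\rho=\max_{i\ne j}|\ip{a_i,a_j}|,\qquad\sigma=\Bigl\|\sum_iA_i\Bigr\|,\qquad M=\sum_{i\ne j}\ip{a_i,a_j}\,A_i\otimes A_j.
\]

\begin{theorem}\label{thm:three}
Given only $T$, one can find in time $\poly(d)$ a set whose squared Hausdorff distance from $\{a_1,\dots,a_n\}$ is $O(\beta)$, where $\beta=\rho\sigma+\|M\|+\|E\|_{\{1\},\{2,3\}}$.
\end{theorem}

For orthonormal vectors we have $\rho=0$ and $M=0$, so this contains Theorem~\ref{thm:orth}. The proof uses the systems $\cA(\theta)=\{\|u\|^2=1,\ \ip{T,u^{\otimes3}}\ge1-\theta\}$. Fix a sufficiently small absolute constant $\theta_0>0$.

\begin{proposition}\label{prop:cert}
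If $\beta\le\theta\le\theta_0$, then $\cA(\theta)$, $v=u^{\otimes3}$, and $b_i=a_i^{\otimes3}$ form a $29\theta$-normalized setup. Moreover, $|\ip{T,u^{\otimes3}}|\le O(1)$ for all unit vectors $u$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose first that $\beta\le\theta_0$. Taking the trace of $\sum_ib_ib_i\T$ shows that $n\le2d^3$. So Algorithm~\ref{alg:main}, run on $\cA(\theta_0)$ and $v=u^{\otimes3}$, takes polynomial time. For each $j$ it returns one vector $x$ with $\Delta(x,b_j)\le0.01$, and this $b_j$ is the nearest to $x$.

For each such $x$, find by bisection the least $\theta\ge0$ for which some pseudo-distribution satisfies $\cA(\theta)\cup\{\Delta(x,v)\le0.01\}$. The solution $u=a_j$ shows that $\theta\le\beta$, so this pseudo-distribution also satisfies $\cA(\beta)$. Lemma~\ref{lem:refine} gives
\[
\pE\ip{a_j,u}^2\ge\pE\ip{a_j,u}^6\ge1-O(\beta).
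\]
By \eqref{eq:top}, a top eigenvector $\hat a$ of $\pE uu\T$ lies within $O(\sqrt\beta)$ of $\pm a_j$. Output $\hat a$ with the sign that makes $\ip{T,\hat a^{\otimes3}}\ge0$. This sign is correct: the cubic form is odd, is at least $1-\beta$ at $a_j$, and is bounded on the sphere, hence $O(1)$-Lipschitz there by polarization.

If $\beta>\theta_0$, then any nonempty set of unit vectors meets the guarantee. To cover this case, we output an arbitrary unit vector if the procedure exceeds its time bound or returns nothing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
For each $j$ we have $\sum_{i\ne j}|\ip{a_i,a_j}|^3\le\rho\sigma$. Hence $a_j$ satisfies $\cA(\theta)$. The same estimate bounds the row sums of the Gram matrix of the $b_i$, which gives $\|\sum_ib_ib_i\T\|\le1+\theta$.

Let $\xi_i=\ip{a_i,u}$ and $S_r=\sum_i\xi_i^r$. From $\|u\|^2=1$ and $\|w-u\|^2\ge0$ we get $2\ip{w,u}-1\le\|w\|^2$. The choices $w=\sum_i\xi_i^2a_i$ and $w=\sum_i\xi_i^3a_i$ give sum-of-squares proofs of
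\begin{align}
2S_3-1&\le S_4+\ip{u^{\otimes2},Mu^{\otimes2}}\le S_4+\theta,\label{eq:s3}\\
2S_4-1&\le S_6+\sum\nolimits_{i\ne j}\ip{a_i,a_j}\xi_i^3\xi_j^3\le S_6+\rho S_2S_4\le S_6+\theta S_4.\label{eq:s4}
\end{align}
The second line uses $\pm2\xi_i^3\xi_j^3\le\xi_i^2\xi_j^4+\xi_i^4\xi_j^2$ and $S_2\le\sigma$.

The spectral bound on $E$ proves $\pm2\ip{E,u^{\otimes3}}\le\theta(\|u\|^2+\|u\|^4)=2\theta$. Thus $\cA(\theta)\vdash S_3\ge1-2\theta$, and \eqref{eq:s3} gives $\cA(\theta)\vdash S_4\ge1-5\theta$. The polynomial
\[
\xi^{12}-4\xi^6+3\xi^4=\xi^4(\xi^2-1)^2(\xi^4+2\xi^2+3)
\]
is a sum of squares. Together with \eqref{eq:s4}, this yields
\[
\cA(\theta)\vdash\ \sum\nolimits_i\ip{b_i,v}^4=S_{12}\ge4S_6-3S_4\ge(5-4\theta)S_4-4\ge1-29\theta.
\]

For the last claim, every unit vector $u$ has $S_6\le1+\theta$. Then \eqref{eq:s4} gives $S_4\le O(1)$, and \eqref{eq:s3} applied to $\pm u$ gives $|S_3|\le O(1)$.
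\end{proof}

It remains to bound $\beta$ for random vectors. This estimate concerns only the input, and it is the one place where we use random matrix theory. We follow \cite[Lemma 3]{GM15} and quote two standard inequalities. Let $s_i,s_i'$ be independent uniform signs, and let $H_i,H_{ij}$ be fixed symmetric $N\times N$ matrices. By \cite[Section 4]{Tro12} and \cite[Theorem 1]{dlPM95}, there is an absolute constant $C$ such that, for all $t>0$,
\begin{align}
\Pr\Bigl\{\Bigl\|\sum\nolimits_is_iH_i\Bigr\|>t\,\Bigl\|\sum\nolimits_iH_i^2\Bigr\|^{1/2}\Bigr\}&\le2Ne^{-t^2/2},\label{eq:series}\\
\Pr\Bigl\{\Bigl\|\sum\nolimits_{i\ne j}s_is_jH_{ij}\Bigr\|>Ct\Bigr\}&\le C\Pr\Bigl\{\Bigl\|\sum\nolimits_{i\ne j}s_is_j'H_{ij}\Bigr\|>t\Bigr\}.\label{eq:decouple}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Each bound below holds with probability $1-d^{-\omega(1)}$. We have $\rho\le(\log d)/\sqrt d$ by concentration on the sphere, and $\sigma\le O(1+n/d)$ by \cite[Theorem 5.39]{Ver12}.

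Replacing $a_i$ by $s_ia_i$ preserves $\rho$, $\sigma$, and the distribution of the vectors. Condition on the $a_i$. By \eqref{eq:decouple}, to bound $\|M\|$ it suffices to bound
\[
M'=\sum\nolimits_is_i\,A_i\otimes N_i,\qquad\text{where}\quad N_i=\sum\nolimits_{j\ne i}s_j'\ip{a_i,a_j}A_j.
\]
Apply \eqref{eq:series} with $t=\log d$, first to each $N_i$ and then, with $s'$ fixed, to $M'$. Since $A_i^2=A_i$, we obtain $\|N_i\|\le\rho\sqrt\sigma\log d$ and $\|M'\|\le\sqrt\sigma\log d\cdot\max_i\|N_i\|$. Hence
\[
\rho\sigma+\|M\|\le O(\rho\sigma\log^2d)\le O(\log^3d)\cdot\frac{n+d}{d^{1.5}}\le O\bigl((n/d^{1.5})^{1/4}\bigr),
\]
where the last step uses $1\le n\le d^{1.5}/\log^4d$. This event does not depend on $T$, so Theorem~\ref{thm:three} finishes the proof.
\end{proof}

\section{Decomposition with general components}\label{sec:general}

When the components are not nearly orthogonal, Lemma~\ref{lem:refine} is unavailable. We obtain the accuracy directly from Theorem~\ref{thm:round}, with $k=K-2$ and $\delta=\e$. Let
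\[
\cA=\{\|v\|^2=1,\ \ip{T,v^{\otimes2K}}\ge2/3\}.
\]

\begin{algorithm}[General components]\label{alg:general}\leavevmode

\noindent\textbf{Given:} $T$ and $\e$. \quad\textbf{Find:} a list $L$ of unit vectors, initially empty.
\begin{enumerate}
\item While some pseudo-distribution satisfies $\cA$ and each of the systems $\cA\cup\{\Delta(x,v)\ge82\e\}$ for $x\in L$, round it with Algorithm~\ref{alg:round} and add the output to $L$.
\item Delete every $x\in L$ for which no pseudo-distribution satisfies $\cA\cup\{\Delta(x,v)\le82\e\}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By the bound on the error, every $a_i$ satisfies $\cA$, and $\cA\vdash\sum_i\ip{a_i,v}^{2k+4}\ge1/3$. Since $\sigma e^{-\e k}\le1/4$, Lemma~\ref{lem:heavy}(i) shows that every pseudo-distribution satisfying $\cA$ has a heavy $a_i$.

\emph{Running time.} Call $a_i$ \emph{covered} if $\Delta(a_i,x)\le40\e$ for some $x\in L$. In that case \eqref{eq:tri} turns the constraint $\Delta(x,v)\ge82\e$ into $\Delta(a_i,v)\ge\e$, so $a_i$ is not heavy. Each iteration of step 1 therefore has a heavy component that is not yet covered, and covers it with probability at least $2^{-O(K)}(2d)^{-O(1/\e)}$. We have $1/\e\le K$ and $n\le\sigma d\le e^Kd$. So with probability at least $0.99$ the loop ends within $d^{O(K)}$ iterations. Constraints for different $x$ are never multiplied together, so each iteration takes time $\poly(|L|,d^K)$.

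\emph{Every component is near an output.} When the loop ends, no $a_i$ satisfies all its constraints. So each $a_i$ has some $x\in L$ with $\Delta(x,a_i)<82\e$. The solution $v=a_i$ shows that this $x$ survives step 2.

\emph{Every output is near a component.} Suppose that $\Delta(x,a_i)\ge166\e$ for all $i$. By \eqref{eq:tri}, the system in step 2 proves $\Delta(a_i,v)\ge\e$ for all $i$. A pseudo-distribution satisfying it would have no heavy $a_i$, which is impossible. So $x$ is deleted.
\end{proof}

\end{document}
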